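# Block acceleration of interior point methods for inconsistent data: near-optimal rates for jointly convex Bregman distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's block-iterative interior point algorithm (IPA) minimizes a sum $h=h^1+\dots+h^N$ of convex functions over the domain of a convex function $F$. Each step uses one gradient $\nabla h^n$, scaled by a factor $t_n$ for which $F-t_nh^n$ is convex. Its convergence theorem requires the $h^n$ to share a minimizer, which noisy data rarely allow.

We remove this requirement when $F$ is a smooth Legendre function with compact domain and jointly convex Bregman distance. This covers the entropies that impose bounds on individual pixels or on total intensity. Our method draws the blocks at random and stores a correction for each. It reaches expected error $\varepsilon$ with

$$O\big(N\log\kappa+\kappa\log(M\kappa)\big),\qquad \kappa=\frac{\Omega}{\varepsilon}\sum_{n=1}^N\frac1{t_n}\geqslant2,$$

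block gradients. Here $\Omega$ is the Bregman radius of the domain and $M$ measures its asymmetry, with $M=2$ for a box. The gradients need not be Lipschitz, and the minimizers may lie on the boundary. For balanced blocks and small $\varepsilon$, the gain over the simultaneous method is a factor $N$, up to a logarithm.

On simplices of high dimension we show that no randomized method improves on this bound by more than logarithmic factors. With a schedule slower by one logarithm, the iterates converge almost surely to the minimizer nearest the initial image in the Bregman distance.

## 1. Introduction

Many reconstruction problems ask for an image $x$ in a convex set $D\subset R^J$ that minimizes a sum of convex data terms $h_i(x)$, $i=1,\dots,I$. Grouping the indices into blocks $B_1,\dots,B_N$, we write

$$h(x)=\sum_{n=1}^N h^n(x),\qquad h^n(x)=\sum_{i\in B_n}h_i(x),\qquad \overline h=\min_D h .$$

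Byrne [6] encodes the constraints in a convex function $F$ with domain $D$. His IPA runs cyclically through the blocks with the step

$$\nabla F(x^{k+1})=\nabla F(x^k)-t_n\nabla h^n(x^k),\tag{1.1}$$

where $F-t_nh^n$ is convex. This condition is now called *relative smoothness* [3, 5, 16]. Blocks are attractive because a step costs one $N$th of a pass through the data, while $t_n$ can be up to $N$ times the factor permitted for $h$ itself when the blocks are alike.

The convergence theorem of [6] for $N>1$ covers the *consistent* case, in which the $h^n$ have a common minimizer. Otherwise limit cycles are observed. Two remedies are discussed there for the algebraic reconstruction technique (ART). Strong underrelaxation [7] gives up the large steps. Double ART (DART) keeps them, by computing the inconsistent part of the data and subtracting it, but Byrne notes that it is hard to carry over to other algorithms.

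We ask whether the acceleration survives inconsistent data when nothing is known about the convex functions $h^n$ except that $F-t_nh^n$ is convex. We show that it does, under the following assumptions, which hold throughout. The Bregman distance of a function $f$ is $D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$.

**(A1)** The set $D$ is compact and convex, with nonempty interior. The function $F$ is continuous on $D$ and twice continuously differentiable on $\operatorname{int}D$, with positive-definite Hessian. Also, $\|\nabla F\|\to\infty$ at the boundary of $D$.

**(A2)** The distance $D_F$ is jointly convex on $\operatorname{int}D\times\operatorname{int}D$.

**(A3)** Each $h^n$ is convex and continuous on $D$ and differentiable on $\operatorname{int}D$, and $F-t_nh^n$ is convex for a given $t_n>0$.

Fix $x^0\in\operatorname{int}D$ and put

$$L_n=1/t_n,\qquad L=\sum_nL_n,\qquad \omega(x)=D_F(x,x^0),\qquad \Omega=\max_D\omega .$$

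Let $M\geqslant2$ be a number such that

$$x^0\in M^{-1}x+(1-M^{-1})D\qquad\text{for every }x\in D.\tag{1.2}$$

Such a number exists because $D$ is bounded and $x^0$ is an interior point.

The algorithm uses a nonincreasing sequence $\lambda_k>0$ and a nondecreasing sequence $K_k\geqslant20M$, both deterministic and specified in section 4. From them we form

$$\delta_k=K_k^{-3},\qquad \Lambda_k=40\log K_k,\qquad \rho_k=\frac1{4(N+\Lambda_kL/\lambda_k)} .\tag{1.3}$$

**Algorithm 1.1 (The double IPA).** *Set $v^{n,1}=\nabla h^n(x^0)$ for every $n$. For $k=1,2,\dots$ let $x^k\in\operatorname{int}D$ solve*

$$\nabla F(x^k)=\nabla F(x^0)-\frac1{\lambda_k}\sum_{n=1}^Nv^{n,k}.\tag{1.4}$$

*Draw a block $n$, independently of the past, with probability $p_n=\frac12(1/N+L_n/L)$. With $z^k=(1-\delta_k)x^k+\delta_kx^0$, set*

$$v^{n,k+1}=v^{n,k}+\theta_{n,k}\big(\nabla h^n(z^k)-v^{n,k}\big),\qquad \theta_{n,k}=\frac{\lambda_k}{\lambda_k+2L_n},\tag{1.5}$$

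*and leave the vectors of the other blocks unchanged. The averaged images are $\overline x^1=x^1$ and $\overline x^{k+1}=(1-\rho_k)\overline x^k+\rho_kx^k$.*

If $\lambda_k=\lambda$ is constant, the step reads

$$\nabla F(x^{k+1})=\nabla F(x^k)-\frac{t_n}{2+\lambda t_n}\big(\nabla h^n(z^k)-v^{n,k}\big).$$

For small $\lambda$ this is (1.1) with about half the scaling factor, applied to the corrected function $h^n-\langle v^{n,k},\cdot\rangle$ at a slightly more interior point. The corrections do the work of the first stage of DART, but they are computed along with the image.

Our main result, theorem 4.1, gives expected error $\varepsilon$ after $O(N\log\kappa+\kappa\log(M\kappa))$ block gradients, where $\kappa=L\Omega/\varepsilon\geqslant 2$. No measure of the inconsistency enters this bound.

For comparison, let $L_0$ be the least number for which $L_0F-h$ is convex. The standard bound for the simultaneous ($N=1$) IPA [3, 16] amounts to $NL_0\Omega/\varepsilon$ block gradients. If the $t_n$ are as large as possible, then $L_0\leqslant L\leqslant NL_0$. We call the blocks *balanced* when $L$ is comparable to $L_0$. For small $\varepsilon$ the gain is $NL_0/L$, up to a logarithm. Theorem 7.1 shows that, in the worst case on the simplex, this is the best possible gain up to logarithms.

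Storing a correction for each block is a familiar idea. The update (1.4)–(1.5) is a Bregman form of the one in stochastic dual coordinate ascent, Finito and MISO [8, 14, 20, 21]. The averaging follows Quartz [17]. The fast rates for these methods rest on Lipschitz continuity of the gradients, which (A3) does not provide.

Under relative smoothness, the closest result is that of Dragomir, Even and Hendrikx [9]. Their Bregman version of SAGA assumes an interior minimizer, and its step size and rate contain a *gain function* comparing the geometry of $F$ at different points. For the entropies this function is unbounded. Latafat *et al* [13] prove convergence theorems for a Bregman version of Finito, but their linear rate for random blocks requires $F$ to be finite on the whole space. Jin *et al* [12] assume an additional self-bounding inequality for the block gradients.

One can also shrink a box until the gradients are Lipschitz and use an accelerated method [2]. The Lipschitz constants then grow like $1/\varepsilon$, and the resulting bound has a factor $\sqrt N$ in front of $1/\varepsilon$. We know of no earlier bound under (A1)–(A3) in which $N$ and $1/\varepsilon$ enter additively. The new ingredient that makes this possible is proposition 3.1.

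Aguirre and Ostrovskii [1] proved that, for a single function smooth relative to the entropy on a simplex of high dimension, deterministic methods cannot beat the rate $1/k$. Our lower bound adapts their construction to random methods and several blocks. The facts about joint convexity that we need are proved in the appendix.

## 2. Two examples

We write $KL(a,b)=a\log(a/b)+b-a$, and sum over the entries when $a$ and $b$ are vectors. This distance is jointly convex. In both examples $D_F$ is a sum of $KL$ distances between affine functions of the images, so (A2) holds, and (A1) is immediate. Let $v^k=\sum_nv^{n,k}$.

### 2.1. Bounds on the pixels

For $D=\{x\mid\alpha\leqslant x\leqslant\beta\}$, with $\alpha_j<\beta_j$, the function used in [6] is

$$F_{\alpha\beta}(x)=\sum_j(x_j-\alpha_j)\log(x_j-\alpha_j)+(\beta_j-x_j)\log(\beta_j-x_j).$$

With $x^0$ the centre of the box, we have $M=2$ and $\Omega=(\log2)\sum_j(\beta_j-\alpha_j)$. Equation (1.4) becomes

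$$x_j^k=\alpha_j+\frac{\beta_j-\alpha_j}{1+\exp(v_j^k/\lambda_k)}.\tag{2.1}$$

### 2.2. A bound on the total intensity

Write $x_+=\sum_jx_j$. On the simplex $D=\{x\geqslant0\mid x_+\leqslant S\}$ we use

$$F_S(x)=\sum_jx_j\log x_j+(S-x_+)\log(S-x_+).$$

With $x_j^0=S/(J+1)$, we have $M=J+1$ and $\Omega=S\log(J+1)$. Equation (1.4) becomes

$$x_j^k=\frac{S\exp(-v_j^k/\lambda_k)}{1+\sum_l\exp(-v_l^k/\lambda_k)}.\tag{2.2}$$

If $\sum_jx_j\log x_j-t_nh^n(x)$ is convex, then so is $F_S-t_nh^n$.

## 3. A triangle inequality for linearization errors

The stored vector $v^{n,k}$ comes from gradients at earlier points, where the Hessian of $F$ may differ greatly from its present value. The next result allows us to use such gradients at only a logarithmic cost.

For $0<\delta\leqslant1$ let $D(\delta)=(1-\delta)D+\delta x^0$. These sets lie in $\operatorname{int}D$ and grow as $\delta$ decreases.

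**Proposition 3.1.** *For every $n$, every $z\in D(\delta)$ and all $x,x'\in\operatorname{int}D$,*

$$D_{h^n}(x,z)\leqslant2D_{h^n}(x',z)+10\log(20M/\delta)\,L_nD_F(x',x)+\delta L_n\Omega .\tag{3.1}$$

**Proof.** Let $G=D_{h^n}(\cdot,z)$. Then $G$ is convex and non-negative, $G(z)=0$, and $L_nF-G$ is convex. For $p\in\operatorname{int}D$ write $p_s=z+s(p-z)$, and for $u\geqslant0$ define

$$H(u,p)=s^{-1}G(p_s),\qquad s=\frac1{1+u}.$$

Being the perspective of a convex function, $H$ is jointly convex in $(u,p)$. It is non-negative and nonincreasing in $u$, and $H(0,p)=G(p)$.

Let $c=(x+x')/2$. By result (R1) of the appendix,

$$G(x_s)+G(x'_s)-2G(c_s)=D_G(x'_s,x_s)-2D_G(c_s,x_s)\leqslant L_nD_F(x'_s,x_s)\leqslant sL_nD_F(x',x).$$

Taking $s=1/(1+2u)$ gives

$$H(2u,x)+H(2u,x')\leqslant2H(2u,c)+L_nD_F(x',x).$$

Joint convexity of $H$ gives $2H(2u,c)\leqslant H(3u,x)+H(u,x')$. Therefore

$$H(2u,x)-H(3u,x)\leqslant H(u,x')-H(2u,x')+L_nD_F(x',x).\tag{3.2}$$

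Let $u_i=(3/2)^iu_0$, where $2u_0=(\delta/52)^2$, and let $r$ be the least integer with $2u_r\geqslant32M/\delta^2$. Then

$$r\leqslant1+\frac{\log(86528M/\delta^4)}{\log(3/2)}\leqslant10\log(20M/\delta).$$

Sum (3.2) over $u=u_0,\dots,u_{r-1}$. The left side telescopes, since $3u_i=2u_{i+1}$. On the right side, $2u_i\leqslant u_{i+2}$ gives

$$\sum_{i<r}\big[H(u_i,x')-H(2u_i,x')\big]\leqslant\sum_{i<r}\big[H(u_i,x')-H(u_{i+2},x')\big]\leqslant2G(x').$$

Hence

$$H(2u_0,x)-H(2u_r,x)\leqslant2G(x')+rL_nD_F(x',x).\tag{3.3}$$

It remains to estimate the two ends. Take $s=1/(1+2u_0)$. Convexity of $L_nF-G$ and result (R3) give

$$G(x)-H(2u_0,x)\leqslant\frac{L_n}s\big[sF(x)+(1-s)F(z)-F(x_s)\big]\leqslant8\pi L_n\Omega\sqrt{2u_0}\leqslant\tfrac12\delta L_n\Omega .$$

Now take $s=1/(1+2u_r)\leqslant\delta^2/(32M)$. Result (R4) gives

$$H(2u_r,x)\leqslant\frac{L_n}sD_F(x_s,z)\leqslant\frac{16ML_n\Omega s}\delta\leqslant\tfrac12\delta L_n\Omega .$$

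Adding these two estimates to (3.3) proves (3.1). □

The logarithm cannot be removed from (3.1). Take $D=[0,1]$, $h^n=F=F_{01}$, $L_n=1$, $x=x^0=1/2$ and $x'=z=\delta/2$. The left side is at least $\frac12\log(1/(2\delta))$, while $D_{h^n}(x',z)=0$ and $D_F(x',x)\leqslant\log2$. This is why we evaluate gradients at $z^k$: the point $x^k$ may be exponentially close to the boundary.

## 4. Convergence of the double IPA

Let $T^n_z(x)=h^n(z)+\langle\nabla h^n(z),x-z\rangle$ be the tangent to $h^n$ at $z$. For the analysis we introduce affine functions $\ell^{n,k}$. We start from $\ell^{n,1}=T^n_{x^0}$, and when block $n$ is drawn at step $k$ we set

$$\ell^{n,k+1}=(1-\theta_{n,k})\ell^{n,k}+\theta_{n,k}T^n_{z^k},$$

leaving the others unchanged. Then $\nabla\ell^{n,k}=v^{n,k}$, and $\ell^{n,k}$ is a convex combination of tangents at points of $D(\delta_k)$. In particular, $\ell^{n,k}\leqslant h^n$.

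Write $h_\lambda=h+\lambda\omega$ and

$$\Phi_k=\min_D\Big(\sum_n\ell^{n,k}+\lambda_k\omega\Big),\qquad \Phi_k^+=\min_D\Big(\sum_n\ell^{n,k+1}+\lambda_k\omega\Big).$$

Both numbers are at most $\min_Dh_{\lambda_k}$. Equation (1.4) gives

$$\sum_n\ell^{n,k}(x)+\lambda_k\omega(x)=\Phi_k+\lambda_kD_F(x,x^k)\qquad(x\in D).\tag{4.1}$$

Since $0\leqslant\omega\leqslant\Omega$, we also have

$$\Phi_{k+1}\geqslant\Phi_k^+-(\lambda_k-\lambda_{k+1})\Omega .\tag{4.2}$$

Let $\mathbb E_k$ denote expectation conditional on the draws made before step $k$.

**Proposition 4.1.** *Whichever block is drawn, $\Phi_k^+\geqslant\Phi_k-\delta_k\lambda_k\Omega$. Moreover,*

$$\mathbb E_k\Phi_k^+\geqslant\Phi_k+\rho_k\big(h_{\lambda_k}(x^k)-\Phi_k\big)-\delta_k\lambda_k\Omega .\tag{4.3}$$

**Proof.** We drop the index $k$. Suppose that block $n$ is drawn, and let $x'\in\operatorname{int}D$ attain the minimum $\Phi^+$.

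The function $g^n=h^n-\ell^n\geqslant0$ is a convex combination of functions $D_{h^n}(\cdot,\zeta)$ with $\zeta\in D(\delta)$. Since $10\log(20M/\delta)\leqslant\Lambda$, proposition 3.1 gives

$$g^n(x)\leqslant2g^n(x')+\Lambda L_nD_F(x',x)+\delta L_n\Omega .\tag{4.4}$$

By (A3) and the convexity of $D_F$ in its second argument,

$$D_{h^n}(x',z)\leqslant L_nD_F(x',z)\leqslant L_nD_F(x',x)+\delta L_n\Omega .$$

Using (4.1) and $\lambda/\theta_n=\lambda+2L_n$, we obtain

$$\begin{aligned}\Phi^+-\Phi&=\lambda D_F(x',x)+\theta_n\big[g^n(x')-D_{h^n}(x',z)\big]\\&\geqslant\theta_n\big[g^n(x')+(\lambda+L_n)D_F(x',x)\big]-\theta_n\delta L_n\Omega .\end{aligned}$$

Put $b_n=2(1+\Lambda L_n/\lambda)$. Because $\Lambda\geqslant2$, we have $\theta_nb_n\geqslant2$ and $\theta_nb_n(\lambda+L_n)\geqslant\Lambda L_n$. Also, both $\theta_nL_n$ and $L_n/b_n$ are at most $\lambda/2$. Thus (4.4) yields

$$\Phi^+-\Phi\geqslant g^n(x)/b_n-\delta\lambda\Omega ,$$

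which proves the first assertion.

For the second, note that $p_n/b_n\geqslant\rho$, since

$$(1/N+L_n/L)(N+\Lambda L/\lambda)\geqslant1+\Lambda L_n/\lambda .$$

Averaging over $n$ and using $\sum_ng^n(x)=h_\lambda(x)-\Phi$ gives (4.3). □

We measure progress by the gap $Q_k=h_{\lambda_k}(\overline x^k)-\Phi_k\geqslant0$. At the start,

$$Q_1=D_h(x^1,x^0)\leqslant L\Omega .\tag{4.5}$$

By convexity,

$$h_{\lambda_{k+1}}(\overline x^{k+1})\leqslant(1-\rho_k)h_{\lambda_k}(\overline x^k)+\rho_kh_{\lambda_k}(x^k).$$

Combining this with (4.2) and (4.3), we find

$$\mathbb E_kQ_{k+1}\leqslant(1-\rho_k)Q_k+\delta_k\lambda_k\Omega+(\lambda_k-\lambda_{k+1})\Omega .\tag{4.6}$$

### 4.1. The rate of convergence

We now choose

$$K_k=20M(N+k),\qquad\lambda_1=L,\qquad\lambda_{k+1}=(1-\gamma_k\rho_k)\lambda_k,\tag{4.7}$$

where either $\gamma_k=1/2$ for all $k$, or $\gamma_k=1/\Lambda_k$ for all $k$. These choices require no knowledge of the solution or of the desired accuracy.

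**Theorem 4.1.** *Assume (A1)–(A3) and use (4.7). Then, for every $k\geqslant1$,*

$$\mathbb E\,h(\overline x^k)-\overline h\leqslant3L\Omega\max\Big\{\exp\Big(-\frac{\gamma_k(k-1)}{8N}\Big),\ \frac{8\Lambda_k}{\gamma_kk}\Big\},\tag{4.8}$$

*where $\Lambda_k=40\log(20M(N+k))$. In particular, if $\gamma_k=1/2$ and $\kappa=L\Omega/\varepsilon\geqslant2$, the expected error is at most $\varepsilon$ after*

$$O\big(N\log\kappa+\kappa\log(M\kappa)\big)$$

*evaluations of block gradients. The implied constant is absolute.*

**Proof of the theorem.** Put $a_k=\gamma_k\rho_k\leqslant1/8$ and $\tau_k=L/\lambda_k$. Then $\tau_1=1$ and

$$\tau_{k+1}-\tau_k=\frac{a_k\tau_k}{1-a_k}\leqslant\frac1{\Lambda_k}\leqslant1,$$

so $\tau_k\leqslant k$. Since $K_k\geqslant40(N+k)\geqslant80$,

$$1/a_k\leqslant4\Lambda_k^2(N+k)\leqslant160K_k\log^2K_k\leqslant K_k^3 .$$

Thus $\delta_k\leqslant a_k$. As $\rho_k\geqslant2a_k$, inequality (4.6) gives

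$$\mathbb E\,Q_{k+1}\leqslant(1-2a_k)\,\mathbb E\,Q_k+2a_k\lambda_k\Omega .$$

Starting from (4.5), induction shows that $\mathbb E\,Q_k\leqslant2\lambda_k\Omega$. Since $\Phi_k\leqslant\overline h+\lambda_k\Omega$, we conclude that

$$\mathbb E\,h(\overline x^k)-\overline h\leqslant3\lambda_k\Omega=3L\Omega/\tau_k .$$

To bound $\tau_k$ from below, observe that

$$N\log\frac{\tau_{i+1}}{\tau_i}+\Lambda_i(\tau_{i+1}-\tau_i)\geqslant a_i(N+\Lambda_i\tau_i)=\frac{\gamma_i}4 .$$

Summing over $i<k$, and using the monotonicity of $\Lambda_i$ and $\gamma_i$, we get

$$N\log\tau_k+\Lambda_k(\tau_k-1)\geqslant\gamma_k(k-1)/4 .$$

One of the two terms on the left is at least half the right side. Hence

$$\tau_k\geqslant\min\Big\{\exp\Big(\frac{\gamma_k(k-1)}{8N}\Big),\ \frac{\gamma_kk}{8\Lambda_k}\Big\},\tag{4.9}$$

which proves (4.8).

Let $\gamma_k=1/2$. The first term in the maximum in (4.8) is at most $1/(3\kappa)$ once $k\geqslant1+16N\log(3\kappa)$. For such $k$ we have $\Lambda_k\leqslant40\log(40Mk)$. The second term is therefore at most $1/(3\kappa)$ once $k$ also exceeds a constant multiple of $\kappa\log(M\kappa)$. Computing $\overline x^k$ takes at most $N+k$ block gradients. □

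### 4.2. Convergence of the images

By result (R2), $F$ is strongly convex. Therefore $h_\lambda$ has a unique minimizer $x(\lambda)$ in $D$. Likewise, among the minimizers of $h$ there is a unique one, $x^\infty$, for which $D_F(x,x^0)$ is least. Inserting $x(\lambda_k)$ in (4.1) gives

$$\lambda_kD_F(x(\lambda_k),x^k)\leqslant\min_Dh_{\lambda_k}-\Phi_k\leqslant Q_k.\tag{4.10}$$

**Theorem 4.2.** *Assume (A1)–(A3) and use (4.7) with $\gamma_k=1/\Lambda_k$. Then, with probability one, both $\{x^k\}$ and $\{\overline x^k\}$ converge to $x^\infty$.*

**Proof of the theorem.** Keep the notation of the preceding proof, and put

$$U_k=\frac{\min_Dh_{\lambda_k}-\Phi_k}{\lambda_k\Omega},\qquad R_k=\frac{\min_Dh_{\lambda_k}-\Phi_k^+}{\lambda_k\Omega}+a_k .$$

Both are non-negative. Proposition 4.1, inequality (4.2) and $\delta_k\leqslant a_k$ give

$$R_k\leqslant U_k+2a_k,\qquad\mathbb E_kR_k\leqslant(1-\rho_k)U_k+2a_k,\qquad U_{k+1}\leqslant\frac{R_k}{1-a_k}.$$

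Note that $\gamma_k\leqslant1/24$. If $U_k\geqslant24\gamma_k$, then $2a_k\leqslant\rho_kU_k/12$. Since $(1-a_k)^{-3}\leqslant e^{6a_k}\leqslant e^{\rho_k/4}$, in this case

$$\mathbb E_kU_{k+1}^3\leqslant e^{\rho_k/4}\Big(1+\frac{\rho_k}{12}\Big)^2\Big(1-\frac{11\rho_k}{12}\Big)U_k^3\leqslant e^{-\rho_k/2}U_k^3 .$$

If $U_k<24\gamma_k$, then $U_{k+1}\leqslant U_k+6a_k\leqslant30\gamma_k$, so that $U_{k+1}^3\leqslant U_k^3+18a_k(30\gamma_k)^2$. In both cases, for an absolute constant $C$,

$$\mathbb E_kU_{k+1}^3\leqslant(1-\rho_k/4)U_k^3+Ca_k/\Lambda_k^2 .\tag{4.11}$$

We have $a_k\leqslant\log\tau_{k+1}-\log\tau_k$ and $\Lambda_k\geqslant1+\log\tau_{k+1}$. Therefore

$$\sum_ka_k/\Lambda_k^2\leqslant\int_0^\infty(1+u)^{-2}\,du=1 .$$

By (4.11), the sequence $U_k^3+C\sum_{i\geqslant k}a_i/\Lambda_i^2$ is a non-negative supermartingale, so $U_k$ converges almost surely. Summing the expectations in (4.11) shows that $\sum_k\rho_kU_k^3<\infty$ almost surely. By (4.9), $\lambda_k\to0$, which forces $\sum_k\rho_k=\infty$. Hence $U_k\to0$ almost surely. By (4.10) and strong convexity, $x^k-x(\lambda_k)\to0$ almost surely.

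Comparing $x(\lambda)$ with $x^\infty$ gives $\omega(x(\lambda))\leqslant\omega(x^\infty)$ and $h(x(\lambda))\leqslant\overline h+\lambda\Omega$. Every cluster point of $x(\lambda)$, as $\lambda\to0$, therefore equals $x^\infty$. So $x^k\to x^\infty$. The averages have the same limit, because $\sum_k\rho_k=\infty$. □

### 4.3. A fixed regularization parameter

With noisy data one often wants the minimizer of $h_\lambda$ for a fixed $\lambda$.

**Theorem 4.3.** *Assume (A1)–(A3), and let $0<\lambda\leqslant L$ and $0<\varepsilon\leqslant L\Omega$. Use the constant parameters $\lambda_k=\lambda$ and $K_k=K=20MNL\Omega/\varepsilon$. If*

$$k\geqslant1+4\Big(N+\frac{40L\log K}\lambda\Big)\log\frac{2L\Omega}\varepsilon ,$$

*then $\mathbb E\,h_\lambda(\overline x^k)-\min_Dh_\lambda\leqslant\varepsilon$ and $\mathbb E\,D_F(x(\lambda),x^k)\leqslant\varepsilon/\lambda$.*

**Proof of the theorem.** By (4.5) and (4.6),

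$$\mathbb E\,Q_k\leqslant(1-\rho)^{k-1}L\Omega+\delta\lambda\Omega/\rho .$$

The first term is at most $\varepsilon/2$. Since $K\geqslant40$, the second is at most

$$4K^{-3}(N+\Lambda)L\Omega\leqslant\frac{(1+\Lambda)\varepsilon}{10K^2}\leqslant\frac\varepsilon2 .$$

Both assertions follow, the second by (4.10). □

In particular, $\mathbb E\,h(\overline x^k)\leqslant\overline h+\lambda D_F(x^\infty,x^0)+\varepsilon$. A known bound on $D_F(x^\infty,x^0)$ can therefore replace $\Omega$ outside the logarithms in the count of theorem 4.1, at the cost of one more logarithmic factor.

## 5. An application to transmission tomography

Suppose that $h_i(x)=\phi_i((Ax)_i)$ for an $I$ by $J$ matrix $A$. Then $v^{n,k}_j=\sum_{i\in B_n}A_{ij}w_i^k$, where $w_i^1=\phi_i'((Ax^0)_i)$, and (1.5) becomes

$$w_i^{k+1}=w_i^k+\theta_{n,k}\big(\phi_i'((Az^k)_i)-w_i^k\big),\qquad i\in B_n.\tag{5.1}$$

As in DART, the corrections occupy one scalar per measurement. We also maintain $v^k=A^Tw^k$. A step then costs one projection and one backprojection of a block, together with $O(J)$ further operations.

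In transmission tomography $A\geqslant0$ and $\phi_i(s)=KL(y_i,c_ie^{-s})$, where $y_i$ is a count and $c_i$ an input intensity. Thus $\phi_i'(s)=y_i-c_ie^{-s}$. Take $F=F_{\alpha\beta}$ and $d=\beta-\alpha$. Then $\nabla^2F\succeq\operatorname{diag}(4/d_j)$. As in the separable surrogates of [10], the Cauchy–Schwarz inequality gives $(Au)_i^2\leqslant(Ad)_i\sum_jA_{ij}u_j^2/d_j$ for every vector $u$. Hence (A3) holds with

$$L_n=\frac14\max_j\sum_{i\in B_n}A_{ij}(Ad)_i\,c_i\exp(-(A\alpha)_i).$$

Theorems 4.1–4.3 apply to the iteration (2.1), (5.1) for arbitrary counts. They also apply to $h(x)=\frac12\|Ax-b\|^2$, for any real $A$ and $b$, with $L_n=\frac14\max_j\sum_{i\in B_n}|A_{ij}|\sum_l|A_{il}|d_l$.

The limit $x^\infty$ has a pixel at one of its bounds only if every minimizer of $h$ has that pixel at that bound. Otherwise the derivative of $\omega$ at $x^\infty$, in the direction of another minimizer, would be $-\infty$.

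## 6. Minimizing $KL(Px,y)$

Let $y>0$, and let $P\geqslant0$ have nonzero rows and columns summing to one. The gradient of $h(x)=KL(Px,y)$ is not Lipschitz on the non-negative orthant. However,

$$\sum_{i\in B_n}\frac{(Pu)_i^2}{(Px)_i}\leqslant\sum_j\Big(\sum_{i\in B_n}P_{ij}\Big)\frac{u_j^2}{x_j},$$

again by the Cauchy–Schwarz inequality. So (A3) holds with the scaling of [6],

$$L_n=\max_j\sum_{i\in B_n}P_{ij},$$

both for $F_S$ and for $F_{\alpha\beta}$ with $\alpha\geqslant0$. In (5.1) we use $\phi_i'(s)=\log(s/y_i)$.

The problem with only the constraint $x\geqslant0$ is also covered. At a minimizer, the derivative of $s\mapsto KL(sPx,y)$ vanishes at $s=1$. By the log-sum inequality,

$$0=\sum_i(Px)_i\log\frac{(Px)_i}{y_i}\geqslant x_+\log\frac{x_+}{y_+}.$$

Every minimizer thus lies in the simplex with $S=y_+$, and we may use (2.2).

Under the subset balance condition of Hudson and Larkin [11], the sums $\sum_{i\in B_n}P_{ij}$ do not depend on $j$, and $L=1$. With $\kappa=y_+\log(J+1)/\varepsilon\geqslant2$, theorem 4.1 then gives expected error $\varepsilon$ in

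$$O\Big(\log\kappa+\frac\kappa N\log(2J\kappa)\Big)$$

passes of $N$ block gradients each, whether or not $Px=y$ has a non-negative solution.

## 7. A limit on block acceleration

A *block method with $k$ queries* may ask, $k$ times, for $h^n(x)$ and $\nabla h^n(x)$ at a block $n$ and a point $x\in\operatorname{int}D$ of its choice. It then returns a point of $D$. It may be adaptive and random, and its memory and arithmetic are unrestricted.

We prescribe the degree of balance by an integer $m$. The choice $m=1$, which is always available, corresponds to balanced blocks.

**Theorem 7.1.** *Let $t_1,\dots,t_N>0$ be given, and suppose that the blocks can be divided into $m$ groups, in each of which the $L_n$ sum to $L/m$. Let $k\geqslant m$ and $J\geqslant435k^3$, and let $F=F_S$ with $S=1$. For every block method with $k$ queries there are functions $h^n$ satisfying (A3), with $(L/m)F-h$ convex, for which the returned point $x$ satisfies*

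$$\mathbb E\,h(x)-\overline h\geqslant\frac L{48k}.$$

**Proof of the theorem.** Let $T=\lceil2k/m\rceil$, so that $2k\leqslant mT\leqslant3k$. Put $b=1/(2mT)$ and $\eta=1/(8mT^2)$. Choose distinct indices $j(i,r)$, for $1\leqslant i\leqslant m$ and $1\leqslant r\leqslant T$, uniformly at random from $\{1,\dots,J\}$. Define

$$\psi_i(x)=\max_\mu\Big\{-\mu_0b+\sum_{r=1}^T\Big[x_{j(i,r)}\log\Big(1-\frac{\mu_r}2\Big)-\mu_rr\eta\Big]\Big\},\tag{7.1}$$

where $\mu=(\mu_0,\dots,\mu_T)$ ranges over probability vectors. For $n$ in group $i$ let $h^n=L_n\psi_i$. These functions are convex and continuous.

We first verify the remaining hypotheses. Fix $i$ and $x>0$, and abbreviate $x_{j(i,r)}$ to $\xi_r$. For $u>0$ in $R^T$ let

$$g(u)=\max\Big\{-b,\ \max_r(-u_r/2-r\eta)\Big\}.$$

We have $\xi_r\log(1-\mu_r/2)\leqslant KL(\xi_r,u_r)-\mu_ru_r/2$, with equality for $u_r=\xi_r/(1-\mu_r/2)$. Hence $\psi_i(x)\leqslant g(u)+KL(\xi,u)$ for all $u$.

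Now let $\mu$ be a maximizer in (7.1), and take $u_r=\xi_r/(1-\mu_r/2)$. The partial derivatives with respect to $\mu_0$ and $\mu_r$ of the expression in braces are

$$-b\qquad\text{and}\qquad-\frac{\xi_r}{2-\mu_r}-r\eta=-\frac{u_r}2-r\eta .\tag{7.2}$$

The maximizer is supported where these are largest, so for this $u$ equality holds. Thus $\psi_i$ is a right Bregman–Moreau envelope, as in [1], and

$$\sum_r(\xi_r\log\xi_r-\xi_r)-\psi_i(x)=\max_{u>0}\Big\{\sum_r(\xi_r\log u_r-u_r)-g(u)\Big\}$$

is convex. Different groups use disjoint coordinates, so $F-\psi_i$ and $F-\sum_i\psi_i$ are convex. The convex functions $\psi_i$ and $F-\psi_i$ have a differentiable sum, so $\psi_i$ is differentiable on $\operatorname{int}D$. This proves (A3) and the convexity of $(L/m)F-h$.

Next, suppose that $x_{j(i,r)}<\eta$. By (7.2), the derivative with respect to $\mu_r$ exceeds $-(r+1)\eta$, while those with respect to later entries do not. Every maximizer then has $\mu_{r+1}=\dots=\mu_T=0$. Near such a point, $\psi_i$ coincides with the function $\psi_{i,r}$ obtained by imposing these zeros in (7.1). That function depends on the random indices only through $j(i,1),\dots,j(i,r)$.

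Consider a simulated run in which the $r$th query to group $i$ is answered using $\psi_{i,\min(r,T)}$. In this run we may postpone drawing $j(i,r)$ until the $r$th query to group $i$ has been made. Indices still undrawn at the end are drawn after the method returns its point.

Call a draw *bad* if the current query point, or the returned point, has an entry of at least $\eta$ at the index drawn. A point of $D$ has at most $1/\eta$ such entries. The probability that some draw is bad is therefore at most

$$\frac{mT}{\eta(J-mT)}\leqslant\frac{216k^3}{J-3k}\leqslant\frac12 .$$

Suppose that no draw is bad. Then the simulated answers are the true ones. At least $m/2$ groups receive fewer than $T$ queries, and for each of them the returned point has $x_{j(i,T)}<\eta$. Taking $\mu_T=1$ in (7.1) gives, for these groups,

$$\psi_i(x)\geqslant-(T+1)\eta\geqslant-b/2 .$$

For all groups, $\psi_i\geqslant-b$ everywhere. At the point of $D$ with entries $1/(mT)$ at the chosen indices and zero elsewhere, every $\psi_i$ equals $-b$, because $\log(1-\mu_r/2)\leqslant-\mu_r/2$. Consequently, with probability at least $1/2$,

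$$h(x)-\overline h\geqslant\frac Lm\cdot\frac m2\cdot\frac b2=\frac L{8mT}\geqslant\frac L{24k}.$$

The expected error, averaged over the indices, is thus at least $L/(48k)$. Some fixed choice of indices has the same property. □

For $J=435k^3$, $k\geqslant2$ and $k\geqslant1+16N\log k$, theorem 4.1 gives expected error $O(L\log^2k/k)$ with at most $2k$ queries. The two bounds differ by a factor of order $\log^2k$.

A term of order $N$ is also unavoidable. Let one randomly chosen block be $\pm cx_1$, with a random sign, and let the others vanish. A method with at most $N/2$ queries misses this block with probability at least $1/2$. Its expected error is then at least $c/4$, and $c$ is arbitrary.

## 8. Summary and conclusions

For functions $F$ satisfying (A1) and (A2), convexity of the $h^n$ and of $F-t_nh^n$ is enough for block acceleration on inconsistent data. Up to logarithmic factors, the double IPA needs

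$$N+\frac\Omega\varepsilon\sum_n\frac1{t_n}$$

block gradients to reach expected error $\varepsilon$. On simplices of high dimension this is the worst-case cost of the problem, again up to logarithms. With the slower schedule, the images converge almost surely to the minimizer of $h$ closest to $x^0$ in the distance $D_F$.

The blocks must be drawn at random for our proofs to apply, and we make no claim for cyclic order. Even with Lipschitz gradients, deterministic methods need on the order of $N/\sqrt\varepsilon$ block gradients in the worst case [22]. Logarithmic barriers do not satisfy our assumptions. The constants in (4.8) are large and have not been optimized, and we report no numerical experiments. Whether the logarithm in the $1/k$ term of (4.8) can be removed by another method remains open.

## Appendix. Jointly convex Bregman distances

### A.1. The class of functions

Under (A1), $F$ is a Legendre function with bounded domain. Its gradient is therefore a bijection from $\operatorname{int}D$ onto $R^J$ [19, theorem 26.5], and (1.4) has a unique solution.

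Joint convexity of Bregman distances was studied by Bauschke and Borwein [4]. It is preserved by sums and by affine substitutions. If $D=\{x\mid s_l(x)\geqslant0\text{ for all }l\}$ is a bounded polytope, with $s_l$ affine and $s_l(x^0)>0$, then $F=\sum_ls_l\log s_l$ satisfies (A1) and (A2).

Quantum relative entropy is also jointly convex [15, 18]. The same conclusion therefore holds for $F(x)=\operatorname{trace}(X(x)\log X(x))$ on a bounded set $\{x\mid X(x)\succeq0\}$, where $X$ is an affine Hermitian matrix function with $X(x^0)\succ0$.

### A.2. Results used in the proofs

Assume (A1) and (A2). Let $x,x',z\in\operatorname{int}D$ and $0<s\leqslant1$, and write $p_s=z+s(p-z)$.

**(R1)** $D_F(x'_s,x_s)\leqslant sD_F(x',x)$.

**(R2)** $\nabla^2F(x_s)\preceq s^{-1}\nabla^2F(x)$, even if $z$ is a boundary point of $D$. The function $F$ is strongly convex on $D$.

**(R3)** $sF(x)+(1-s)F(z)-F(x_s)\leqslant8\pi\Omega\sqrt{s(1-s)}$.

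**(R4)** If $z\in D(\delta)$ and $s\leqslant1/2$, then $D_F(x_s,z)\leqslant16M\Omega s^2/\delta$.

**Proof of (R1) and (R2).** Result (R1) is joint convexity applied to the pairs $(x',x)$ and $(z,z)$. Put $x'=x+\epsilon u$ in (R1), divide by $\epsilon^2$ and let $\epsilon\to0$. This gives the Hessian inequality, which extends to boundary points $z$ by continuity. Together with (1.2), it gives $\nabla^2F(x)\succeq M^{-1}\nabla^2F(x^0)$ on $\operatorname{int}D$, and hence strong convexity. □

**Proof of (R3) and (R4).** Let $f(r)=F(x_r)$ for $0\leqslant r\leqslant1$, and let $q=f''(1/2)$. For $0<r<1$, the point $x_r$ is a convex combination of $x_{1/2}$, with weight $2\min(r,1-r)$, and an endpoint of the segment. Conversely, $x_{1/2}$ is a convex combination of $x_r$, with weight at least $1/2$, and an endpoint. So (R2) gives

$$\frac q2\leqslant f''(r)\leqslant\frac q{2r(1-r)} .$$

The lower bound implies

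$$q/8\leqslant f(0)+f(1)-2f(1/2)=\omega(z)+\omega(x)-2\omega(x_{1/2})\leqslant2\Omega ,$$

so $q\leqslant16\Omega$.

The left side of (R3) equals

$$\int_0^1\min(r,s)\,(1-\max(r,s))\,f''(r)\,dr .$$

The factor multiplying $f''(r)$ is at most $\sqrt{r(1-r)s(1-s)}$. The integral is therefore at most $\frac12\pi q\sqrt{s(1-s)}$, which proves (R3).

If $z\in D(\delta)$, then (1.2) expresses $z$ as a convex combination of $x_{1/2}$, with weight $\delta/M$, and a point of $D$. By (R2), $f''(0)\leqslant Mq/\delta$. For $r\leqslant1/2$, a further use of (R2) gives

$$f''(r)\leqslant\frac{f''(0)}{1-r}\leqslant\frac{32M\Omega}\delta .$$

Integrating twice from $0$ to $s$ proves (R4). □
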